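\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[a4paper, total={6in, 9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\cube}[1]{\mathbb{F}_2^{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Lin}{\mathrm{Lin}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rate}{rate}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator*{\avg}{avg}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\newtheorem{prob}{Problem}

\title{Linear Programming Hierarchies in Coding Theory:\\ The Limits of Spectral Dual Solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Loyfer and Linial sought dual solutions of the form $\Phi\cdot\Gamma^2$ to the LP hierarchy for binary linear codes. They reduced the search to an optimization problem for $\Gamma$, and asked whether it can improve the first LP bound. We show that it cannot when their polynomial $\Phi$ has degree $o(n)$. At level $\ell\ge3$, with their parameter $m\ge\ell/\delta$, the best rate then exceeds that bound by $\Theta_\delta(\ell/m)+o(1)$. At every level $\ell=o(n)$, the first LP bound is also a barrier for any other $\Phi$ whose normalized maximum is subexponential. If $\Gamma^2$ is replaced by a trace kernel, as in the 2026 improvements of the MRRW bounds, the barrier becomes Delsarte's LP. Finally, using a theorem of Salmon, we show that at a fixed level a dual solution of any form can beat Delsarte's exponent only if its positive and negative parts cancel to exponential accuracy on some subspace. These results limit families of dual solutions. They do not determine the optimum of the hierarchy.
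\end{abstract}

\section{Introduction}

How large can a binary code of length $n$ and distance $\delta n$ be? This is the \emph{rate vs.\ distance problem}. The classical upper bounds on the rate are due to McEliece, Rodemich, Rumsey and Welch \cite{MRRW}, and come from dual solutions to Delsarte's linear program \cite{Del}. The \emph{first LP bound} is
\[
R_1(\delta)=H\big(1/2-\sqrt{\delta(1-\delta)}\big),
\]
where $H$ denotes entropy. These bounds were improved in 2026 by OpenAI \cite{OAI} and by Alrabiah and Guruswami \cite{AG}. Salmon \cite{Sal2} then found the exact exponent $R_D(\delta)<R_1(\delta)$ of Delsarte's LP, so further progress requires a stronger relaxation.

For linear codes there is a natural candidate. The hierarchy of Coregliano, Jeronimo and Jones \cite{CJJ} and of Loyfer and Linial \cite{LL1} considers $\ell$ codewords together with their span, and it is exact at level $n$ \cite{CJJ2}. Loyfer and Linial \cite{LL} constructed its first dual solutions. These have the form $\Phi\cdot\Gamma^2$, where $\Phi$ controls the sign and $\Gamma$ satisfies an eigenvalue inequality. To exploit linearity they designed a polynomial $\Phi^{\Lin}$. They posed the search for the best matching $\Gamma$ as their Problem~1, and left open whether it improves the bound.

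The closest later work is by Coregliano, Jeronimo, Jones, Linial and Loyfer \cite{CJJLL}. For a variant of $\Phi^{\Lin}$ suited to balanced codes, and for constant $\ell$, they found a $\Gamma$ that gives $R_1(\delta)$ up to a factor tending to $1$ as $\delta\to1/2$. They also showed how to lift any solution of Delsarte's LP to level $\ell$. Both results are constructions. Limitations of the spectral method are known at level one \cite{FT,Sam1,PS,Sam2}. We know of no lower bound for it at higher levels, other than the size of actual codes.

\subsection{Our Contribution}

\begin{enumerate}
\item We solve Problem~1 of \cite{LL} asymptotically, when $\Phi^{\Lin}$ has degree $o(n)$ and its parameter $m$ is at least $\ell/\delta$, as chosen there. The answer to the question of \cite{LL} is negative. For $\ell\ge3$ the optimal rate is $R_1(\delta)+\Theta_\delta(\ell/m)+o(1)$, so the first LP bound is attained exactly when $\ell/m\to0$ (Theorem~\ref{thm:problem}).

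\item The barrier does not depend on the choice of $\Phi$. If $\ell=o(n)$ and the normalized maximum of $\Phi$ is $2^{o(n)}$, no $\Gamma$ gives a rate below $R_1(\delta)-o(1)$ (Theorem~\ref{thm:scalar}).

\item One may replace $\Gamma^2$ by the trace kernels of \cite{OAI}, and this does beat $R_1$. Under the same two assumptions, however, every such solution can be converted into a solution of Delsarte's LP, with a loss of $o(1)$ in rate and in relative distance (Theorem~\ref{thm:trace}).

\item For fixed $\ell$ we drop all assumptions on the form of the solution. Among dual solutions with only subexponential cancellation on every subspace, the best rate is exactly $R_D(\delta)$ (Theorem~\ref{thm:cancel}). The proof uses Salmon's mass concentration estimate.
\end{enumerate}

The lower bounds share one mechanism. The Fourier constraints survive restriction to any subspace of columns. On each such subspace, some single combination of the rows must be short with non-negligible probability. This costs as much as it does at level one. We then set that combination to zero and repeat, and the $\ell$ costs multiply.

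\subsection{Outline of the Paper}

Section~\ref{sec:prelim} fixes notation and recalls the hierarchy. Section~\ref{sec:first} compares spectral solutions with the first LP bound and solves Problem~1. Section~\ref{sec:delsarte} compares wider families with Delsarte's LP, and Section~\ref{sec:discussion} lists what remains open. All proofs are in Appendix~\ref{sec:proofs}.

\section{Preliminaries}\label{sec:prelim}

Logarithms are binary. We fix $0<\delta<1/2$ and put $d=\delta n$ and $s=1-2\delta$. Nothing below requires $d$ to be an integer.

For a real function $f$ on a finite $\mathbb F_2$-space, $\E f$ is its average and $\widehat f(\xi)=\E[f\chi_\xi]$. We write $f\succeq g$ if $\widehat f\ge\widehat g$ pointwise, and call $f$ \emph{positive definite} if $f\succeq0$. The order $\succeq$ is preserved by restriction to a subspace and by multiplication with a positive definite function. If $f\succeq0$, its average over any subspace is at least $\E f$.

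For a nonzero $k\ge0$, we use $\Pr_k$ and $\E_k$ for the distribution proportional to $k$, and we put
\[
\rho(k)=k(0)/\E k .
\]
For $X\in\cube{\ell\times n}$ and $u\in\cube\ell$, let $t_u(X)=1-2|u^\top X|/n$. For a subspace $V\le\cube\ell$, let $V^n$ be the space of matrices whose columns lie in $V$, and let $\E_V$ be the average over $V^n$. In particular $\E_{\{0\}}f=f(0)$. We say that $u$ is \emph{active} on $V$ if $u\notin V^\perp$.

\subsection{The Hierarchy and Its Spectral Solutions}

A matrix $X\in\cube{\ell\times n}$ is \emph{allowed} if every nonzero vector in its row span has weight at least $d$. A \emph{dual solution} at level $\ell$ is a function $g$ such that $g\succeq0$, $\E g>0$, and $g(X)\le0$ for all allowed $X\ne0$. It proves that linear codes of distance $d$ have rate at most
\[
\rate(g)=\frac1{\ell n}\log\frac{g(0)}{\E g}
\]
\cite[Proposition 7]{LL}. Level one is Delsarte's LP, and we denote its optimum $\min g(0)/\E g$ by $D(n,d)$.

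We call $(\Phi,K)$ a \emph{spectral pair} if $K\ne0$ and
\[
\Phi(X)\le0\ \text{ for allowed }X\neq0,\qquad K\ge0,\qquad \Phi K\succeq K\succeq0 .
\]
Its \emph{height} is $L=\max\Phi$, which is at least $1$. The product $\Phi K$ is a dual solution, and
\begin{equation}\label{eq:value}
\rho(K)/L\le 2^{\ell n\rate(\Phi K)}\le L\,\rho(K).
\end{equation}
The method of \cite{LL} takes $\Gamma\succeq0$ with $\Phi\Gamma\succeq c\,\Gamma$ for some $c>0$. Then $(\Phi/c,\Gamma^2)$ is a spectral pair, and $\rho(\Gamma^2)\le|\supp\widehat\Gamma|$ by Cauchy--Schwarz. For fixed $\ell$ and $m$, the polynomials of \cite{LL} have height $n^{O(1)}$. Some bound on the height is needed for the notion to have content, because $(g/\E g,1)$ is a spectral pair for every dual solution $g$.

We consider two classes of kernels $K$.
\begin{itemize}
\item A \emph{square kernel} is a finite sum of squares of positive definite functions.
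\item A \emph{trace kernel} is a function $K(X)=\Tr(P_0P_X)$, where $P_X=O_XP_0O_X^\top$, the matrix $P_0$ is positive semidefinite (PSD), and $O$ is an orthogonal representation of the additive group, of any finite dimension.
\end{itemize}
Both kinds are nonnegative and positive definite. A single square is a trace kernel with $P_0$ of rank one.

\subsection{Results at the First Level}

\begin{fact}[{\cite{MRRW}; see \cite[Propositions 2 and 3]{LL}}]\label{fact:lambda}
For $0<\delta'<1/2$ there is $\Lambda\succeq0$ on $\cube n$ with $\widehat\Lambda(0)=1$, $(n-2|x|)\Lambda\succeq(1-2\delta')n\Lambda$, and $|\supp\widehat\Lambda|\le2^{n(R_1(\delta')+o(1))}$. The error is uniform on compact ranges of $\delta'$.
\end{fact}

\begin{fact}[{Salmon \cite{Sal2}}]\label{fact:salmon}
The limit $R_D(\delta)=\lim\frac1n\log D(n,\delta n)$ exists and is continuous on $(0,1/2)$. If $0\le R<R_D(\delta')$, there is $c_0>0$ such that for all large $n$ and all radial $k\succeq0$ on $\cube n$,
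\begin{equation}\label{eq:salmon}
\E\big[|k|\,\1_{|x|<\delta'n}\big]\le2^{-Rn}k(0)+2^{-c_0n}\,\E|k| .
\end{equation}
\end{fact}

The first sentence is Theorem 1.1 of \cite{Sal2}. When $k(0)\le2^{Rn}\E|k|$, inequality \eqref{eq:salmon} is given by Lemmas 3.1 and 3.9 there, with the threshold evaluated in Section 4 there; the case $\E k=0$ follows by continuity. Otherwise \eqref{eq:salmon} is trivial. Among our theorems, only Theorem~\ref{thm:cancel} relies on Fact~\ref{fact:salmon}.

\section{Spectral Solutions and the First LP Bound}\label{sec:first}

\subsection{Removing One Row at a Time}

Let $u_1,\dots,u_j$ be linearly independent as functionals on $V$, and let $V'\le V$ be their common kernel. The corresponding \emph{marginal} of a function $f$ is the function on $\cube{j\times n}$ given by
\[
f'(z_1,\dots,z_j)=\E_V\big[f(X)\mid u_i^\top X=z_i\text{ for all }i\big].
\]
It satisfies $\E f'=\E_Vf$ and $f'(0)=\E_{V'}f$.

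\begin{proposition}\label{prop:marginal}
Marginals of positive definite functions, of square kernels and of trace kernels are again of the same kind.
\end{proposition}

\begin{proposition}\label{prop:peel}
Let $(\Phi,K)$ be a spectral pair of height $L$. Then $K$ has marginals $k_1,\dots,k_\ell$ on $\cube n$ such that
\[
\rho(K)=\prod_{i=1}^\ell\rho(k_i),\qquad \Pr\nolimits_{k_i}\big[|x|<d\big]\ge\frac1{2^\ell L}\quad\text{for every }i .
\]
\end{proposition}

\subsection{An Arbitrary $\Phi$}

We bound each factor by entropy. For a distribution $p$ on $\cube j$, put $b_u(p)=\sum_z\sqrt{p(z)p(z+u)}$. Let
\[
\varphi(t)=H\big((1-\sqrt{1-t^2})/2\big),\qquad \alpha=\varphi'(s),\qquad \beta=\varphi(s)-\alpha s .
\]
Then $R_1(\delta)=\varphi(s)=\beta+\alpha s$.

\begin{proposition}\label{prop:letter}\hfill
\begin{enumerate}
\item The function $\varphi$ is strictly convex on $[0,1]$, and $0<\varphi'\le1/\ln2$ on $(0,1)$. Every $p$ on $\mathbb F_2$ satisfies $H(p)\ge\beta+\alpha b_1(p)$.
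\item Let $U=\{e_1,e_2,e_3,e_1+e_2+e_3\}$. There is $\kappa=\kappa(\delta)>0$ such that every $p$ on $\cube3$ satisfies $H(p)\ge3(\beta+\kappa)+3\alpha\avg_{u\in U}b_u(p)$.
\end{enumerate}
\end{proposition}

\begin{proposition}\label{prop:entropy}
Let $\emptyset\ne U\subset\cube j$ and $\alpha'\ge0$. Suppose that $H(p)\ge\beta'+\alpha'\avg_{u\in U}b_u(p)$ for every $p$ on $\cube j$. Let $k\neq0$ be a square kernel on $\cube{j\times n}$, let $0\le t\le1$, and let $0<\tau\le1$. If
\[
\Pr\nolimits_k\big[\,|t_u|\ge t\text{ for all }u\in U\,\big]\ge2^{|U|-\tau^2n},
\]
then $\frac1n\log\rho(k)\ge\beta'+\alpha't-(\alpha'+2)\tau$.
\end{proposition}

For $j=1$ this is a form of the uncertainty principle of Polyanskiy and Samorodnitsky \cite{PS}. The entropy inequality behind it is Samorodnitsky's modified logarithmic Sobolev inequality \cite{Sam1}. Combined with Proposition~\ref{prop:peel}, it gives the first barrier.

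\begin{theorem}\label{thm:scalar}
Let $(\Phi,K)$ be a spectral pair at level $\ell$, of height $L$, where $K$ is a square kernel. If $\tau=\sqrt{(\ell+5+\log L)/n}$ is at most $1/2$, then
\[
\frac1{\ell n}\log\rho(K)\ge R_1(\delta)-4\tau\qquad\text{and}\qquad \rate(\Phi K)\ge R_1(\delta)-5\tau .
\]
\end{theorem}

The proof uses only $|t_u|$. It therefore also applies to the program for balanced codes in \cite{CJJLL}, where the nonzero weights are confined to $[d,n-d]$.

\subsection{The Polynomial $\Phi^{\Lin}$}

Let $m$ be even and $N=2^\ell-1$. For $u\in\cube\ell$ and $0\ne v\in\cube\ell$, define
\[
r_u=\frac{\delta+t_u}{1-\delta},\qquad \pi_v=\avg_{u:\langle u,v\rangle=1}r_u^m,\qquad \Psi=\prod_{v\ne0}(\pi_v-1).
\]
The polynomial of \cite{LL} is $\Phi^{\Lin}=\big(2^{\ell-1}(n-d)^m\big)^N\Psi$, and its degree is $mN$.

\begin{prob}[\cite{LL}]\label{prob}
Minimize $|\supp\widehat\Gamma|$ subject to $\widehat\Gamma(0)=1$, $\Gamma\succeq0$ and $\Phi^{\Lin}\Gamma\succeq2^{(\ell-1)N}\Gamma$.
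\end{prob}

Denote the optimum by $\mathrm{OPT}$. Taking $m\approx\ell/\delta$, Proposition 9 of \cite{LL} bounds the size of a linear code by $(en^{1/\delta})^{2^\ell}\mathrm{OPT}^{1/\ell}$. Whenever this prefactor is subexponential we have $m2^\ell=o(n)$, and this is the range that we treat.

\begin{theorem}\label{thm:problem}
There is $c=c(\delta)>0$ with the following property. Let $\ell=\ell(n)\geq1$, and let $m=m(n)\ge\ell/\delta$ be even, with $m2^\ell=o(n)$. Then
\[
R_1(\delta)+c\,\frac\ell m\,\1_{\ell\ge3}-o(1)\ \le\ \frac{\log\mathrm{OPT}}{\ell n}\ \le\ R_1(\delta)+3\,\frac\ell m+o(1).
\]
\end{theorem}

In particular, for $\ell\ge3$ and $m\approx\ell/\delta$, Problem~\ref{prob} is exponentially \emph{worse} than the first LP bound. Here is the reason. To make some $\pi_v$ close to $1$, either one combination of the rows must be much shorter than $d$, or many combinations must have length about $d$. In the second case four of them sum to zero, and Proposition~\ref{prop:letter}(2) charges extra for this.

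The upper bound comes from a tensor power. It was noted in \cite{LL} that a tensor power fails the eigenvalue inequality for $u$ of weight two or more. As in \cite{CJJLL}, whose argument we adapt, the unit vectors turn out to suffice.

\begin{proposition}\label{prop:tensor}
Let $\delta'=\delta-(4^{\ell/m}-1)(1-\delta)/2$. If $f\succeq0$ on $\cube n$ and $(n-2|x|)f\succeq(1-2\delta')nf$, then $\Psi f^{\otimes\ell}\succeq f^{\otimes\ell}$.
\end{proposition}

\section{Dual Solutions and Delsarte's LP}\label{sec:delsarte}

\subsection{Trace Kernels}

The moving-subspace kernels of \cite{OAI} are trace kernels that satisfy the hypothesis of Proposition~\ref{prop:tensor}; see \cite[Corollary 4.5 and Sections 5--6]{Barg}. For fixed $\ell$ and large $m$, their tensor powers form spectral pairs with $\Psi$ whose rate is below $R_1(\delta)$. So Theorem~\ref{thm:scalar} does not extend to trace kernels. We show that the higher levels still add nothing to what these kernels achieve at level one.

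A marginal $k_i$ from Proposition~\ref{prop:peel} satisfies no known eigenvalue inequality. All we know is that it puts some mass on a Hamming ball. The next proposition shows that this is enough to build a solution of Delsarte's LP.

\begin{proposition}\label{prop:convert}
Let $k\ne0$ be a trace kernel on $\cube n$. Let $\psi\succeq0$ satisfy $\psi(0)=1$ and $\theta=\E_k\psi>0$. If $\psi(x)\le\theta/32$ whenever $|x|\ge d'$, then
\[
D(n,d')\le32\,\rho(k)/\theta .
\]
\end{proposition}

The positivity step in the proof is modelled on the Gram factorization of \cite{OAI}. Salmon \cite[Theorem 2.20]{Sal1} showed that the channel bounds of \cite{AG} are asymptotically realized in Delsarte's LP. Proposition~\ref{prop:convert} holds at finite length and needs no product structure or permutation symmetry.

\begin{theorem}\label{thm:trace}
Let $(\Phi,K)$ be a spectral pair at level $\ell$, of height $L$, where $K$ is a trace kernel. If $\tau=\sqrt{(\ell+5+\log L)/n}$ is at most $1/2$, then
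\[
\rate(\Phi K)\ge\frac1n\log D(n,d+\tau n)-2\tau .
\]
\end{theorem}

By Fact~\ref{fact:salmon}, the right side is $R_D(\delta)-o(1)$ when $\ell=o(n)$ and $L=2^{o(n)}$.

\subsection{Solutions of Arbitrary Form}

Define the \emph{cancellation} of a dual solution $g$ by
\[
\mathrm{canc}(g)=\max_{V\le\cube\ell}\frac{\E_V|g|}{\E_Vg}.
\]
The denominators are positive because $g\succeq0$. A spectral pair of height $L$ has cancellation at most $2L$, since
\[
\E_V|\Phi K|\le2\,\E_V(\Phi K)^+\le2L\,\E_VK\le2L\,\E_V[\Phi K].
\]
At a fixed level, small cancellation is by itself an obstruction.

\begin{theorem}\label{thm:cancel}
Fix $\ell\ge1$.
\begin{enumerate}
\item For every $\varepsilon>0$ there is $c=c(\delta,\ell,\varepsilon)>0$ such that, for large $n$, every dual solution $g$ at level $\ell$ with $\mathrm{canc}(g)\le2^{cn}$ satisfies $\rate(g)\ge R_D(\delta)-\varepsilon$.
\item There are dual solutions at level $\ell$ with cancellation $2^{o(n)}$ and rate $R_D(\delta)+o(1)$.
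\end{enumerate}
\end{theorem}

\section{Discussion}\label{sec:discussion}

In the ranges considered, the method of \cite{LL} stops at $R_1$, and its matrix-valued extension cannot pass $R_D$. Both bounds already hold for nonlinear codes. To gain from linearity at a fixed level, a dual solution must have positive and negative parts that agree to exponential accuracy on some $V^n$. Choosing a better polynomial $\Phi$ of subexponential height cannot produce this.

We have not determined the optimum of the hierarchy, and solutions with exponential cancellation may well do better than $R_D$. Our arguments do not cover levels $\ell=\Omega(n)$, or the additional partial Fourier constraints of \cite{LL1}. We also do not know whether the term $c\,\ell/m$ in Theorem~\ref{thm:problem} is present when $\ell=2$.

\appendix
\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:marginal}]
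Choose $v_1,\dots,v_j\in V$ dual to $u_1,\dots,u_j$, and put $\iota Z=\sum_iv_iz_i^\top$. Every $X\in V^n$ is uniquely $Y+\iota Z$ with $Y\in(V')^n$, and $f'(Z)=\E_Yf(Y+\iota Z)$.

Let $f\succeq0$. For a character $\chi$ of $(V')^n$, put $f_\chi(Z)=\E_Y[f(Y+\iota Z)\chi(Y)]$. The Fourier coefficients of $f_\chi$ are among those of $f|_{V^n}$, so $f_\chi\succeq0$. The trivial character gives $f'\succeq0$. Parseval's identity gives $(f^2)'=\sum_\chi f_\chi^2$, which settles the case of square kernels.

For a trace kernel $K$, put $P'_Z=\E_YP_{Y+\iota Z}=O_{\iota Z}P'_0O_{\iota Z}^\top$. Since $\Tr(P_XP_{X'})=K(X+X')$, we get $\Tr(P'_0P'_Z)=K'(Z)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:peel}]
Let $V\ne\{0\}$. Suppose that $X\in V^n$ has $|u^\top X|\ge d$ for every active $u$. Then $X$ is nonzero, and it is allowed because the other $u$ give $u^\top X=0$. So $\Phi(X)\le0$. Restricting $\Phi K\succeq K$ to $V^n$, we obtain
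\[
0<\E_VK\le\E_V[\Phi K]\le L\sum_{u\text{ active}}\E_V\big[K\,\1_{|u^\top X|<d}\big].
\]
Hence for some active $u$, the marginal $k$ defined by $V$ and $u$ has $\Pr_k[|x|<d]\ge2^{-\ell}/L$. Also $\rho(k)=\E_{V'}K/\E_VK$, where $V'=V\cap u^\perp$.

Start with $V=\cube\ell$ and repeatedly replace $V$ by $V'$. After $\ell$ steps we reach $\{0\}$, and the product of the ratios telescopes to $K(0)/\E K$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:letter}]
1. With $w=\sqrt{1-t^2}$, differentiation gives
\[
\varphi'(t)\ln2=\frac{t\artanh w}{w}>0,\qquad \varphi''(t)\ln2=\frac{\artanh w-w}{w^3}>0 .
\]
The first expression tends to $1$ as $t\to1$. On $\mathbb F_2$ we have $H(p)=\varphi(b_1(p))$, and $\beta+\alpha t$ is the tangent to $\varphi$ at $s$.

2. Any three vectors of $U$ form a basis. Let $z_1,z_2,z_3$ be the coordinates of $z\sim p$ in such a basis $u_1,u_2,u_3$, and let $z_{-i}$ omit $z_i$. The number $b_{u_i}(p)$ is the expectation of $b_1$ of the conditional law of $z_i$ given $z_{-i}$. By the chain rule and Jensen's inequality,
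\[
H(p)\ge\sum_iH(z_i\mid z_{-i})\ge\sum_i\varphi(b_{u_i}(p))\ge\sum_i\big(\beta+\alpha b_{u_i}(p)\big).
\]
Averaging over the four bases gives the claim with $\kappa=0$.

Suppose that equality holds. Strict convexity forces $b_u(p)=s$ for all $u\in U$. Equality in the first step forces the coordinates in the standard basis to be independent. But then $b_{e_1+e_2+e_3}(p)=s^3\ne s$. So the inequality is strict for every $p$, and compactness gives $\kappa>0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:entropy}]
We first show that every nonzero square kernel satisfies
\begin{equation}\label{eq:mean}
\tfrac1n\log\rho(k)\ge\beta'+\alpha'\avg_{u\in U}\E_kt_u .
\end{equation}
Suppose that $k=\gamma^2$ with $\gamma\succeq0$. Let $\Xi$ be a random matrix with law $p=\widehat\gamma^2/\E\gamma^2$ and columns $\Xi_1,\dots,\Xi_n$. By Jensen's inequality, $\rho(k)=(\sum\sqrt p)^2\ge2^{H(\Xi)}$. Since $t_u=\frac1n\sum_i\chi_{ue_i^\top}$, we have $\E_kt_u=\frac1n\sum_ib_{ue_i^\top}(p)$. Moreover, $b_{ue_i^\top}(p)$ is the expectation of $b_u$ of the conditional law of $\Xi_i$ given $\Xi_{-i}$. Now apply the hypothesis to each term of $H(\Xi)\ge\sum_iH(\Xi_i\mid\Xi_{-i})$ to get \eqref{eq:mean}.

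For a sum of squares, both $\rho(k)$ and $\E_kt_u$ are averages of the corresponding quantities for the summands, with the same weights $\E\gamma^2/\E k$. So \eqref{eq:mean} follows from the concavity of the logarithm.

Next, for signs $\sigma\in\{\pm1\}^U$, put
\[
\psi_\sigma=2^{-\tau n\avg_{u\in U}(1-\sigma_ut_u)},
\]
and let $\psi$ correspond to all signs being $+1$. Each $\psi_\sigma$ is a product of factors $e^{-a}(\cosh a\pm\chi\sinh a)$, where $a>0$ and $\chi$ is a character. Hence $|\widehat{\psi_\sigma}|\le\widehat\psi$ and $\sqrt\psi\succeq0$.

For some $\sigma$, the event that $\sigma_ut_u\ge t$ for all $u\in U$ has probability at least $2^{-\tau^2n}$. As $k\succeq0$, it follows that
\[
Z:=\E_k\psi\ge\E_k\psi_\sigma\ge2^{-\tau^2n-\tau n(1-t)} .
\]
The square kernel $k\psi$ satisfies $\E_{k\psi}[1/\psi]=1/Z$. By Jensen's inequality, $\E_{k\psi}\log(1/\psi)\le\log(1/Z)$, and this gives $\avg_u\E_{k\psi}t_u\ge t-\tau$. Finally, $\rho(k)=Z\rho(k\psi)$ and $Z\ge2^{-2\tau n}$. Apply \eqref{eq:mean} to $k\psi$.
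\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:scalar}]
The marginals $k_i$ of Proposition~\ref{prop:peel} are square kernels. Each gives probability at least $2^{5-\tau^2n}$ to the event $1-2|x|/n\ge s$. By Propositions~\ref{prop:letter}(1) and~\ref{prop:entropy},
\[
\tfrac1n\log\rho(k_i)\ge R_1(\delta)-(\alpha+2)\tau\ge R_1(\delta)-4\tau .
\]
Summing over $i$ gives the first claim. The second follows from \eqref{eq:value} and $\log L\le\tau n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tensor}]
Let $F=f^{\otimes\ell}$. All the functions $r_u$ and $\pi_v$ are positive definite. By the choice of $\delta'$, each unit vector $e_i$ satisfies $r_{e_i}F\succeq4^{\ell/m}F$, and hence $r_{e_i}^mF\succeq4^\ell F$. Every $v\ne0$ has $\langle e_i,v\rangle=1$ for some $i$, so
\[
\pi_vF\succeq2^{1-\ell}r_{e_i}^mF\succeq2^{\ell+1}F .
\]
Let $S_j$ be the $j$-th elementary symmetric polynomial in the $N$ functions $\pi_v$. For $1\le j\le N$,
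\[
jS_jF=\sum_{|I|=j-1}\Big(\prod_{v\in I}\pi_v\Big)\sum_{v\notin I}\pi_vF\succeq2^{\ell+1}S_{j-1}F .
\]
Thus $S_jF\succeq2S_{j-1}F\succeq0$. Since $N$ is odd, $\Psi=\sum_{j\text{ odd}}(S_j-S_{j-1})$. Therefore $\Psi F\succeq(S_1-1)F\succeq F$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:problem}]
\emph{Upper bound.} We have $\ell/m\le\delta<1/2$, so $4^{\ell/m}-1\le2\ell/m$ by convexity. Hence the number $\delta'$ of Proposition~\ref{prop:tensor} satisfies $\delta^2\le\delta'\le\delta$ and $\delta-\delta'\le\ell/m$. Take $\Lambda$ from Fact~\ref{fact:lambda}. By Proposition~\ref{prop:tensor}, $\Gamma=\Lambda^{\otimes\ell}$ is feasible for Problem~\ref{prob}. The bound $\varphi'\le1/\ln2$ gives $R_1(\delta')\le R_1(\delta)+3\ell/m$.

\emph{Lower bound.} Let $\Gamma$ be feasible and put $K=\Gamma^2$. Then $\Psi K\succeq0$ and $|\supp\widehat\Gamma|\ge\rho(K)$. We fix three constants in turn:
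\begin{itemize}
\item $r\in(0,1)$ with $1-r\le\min\{s,\kappa/(2\alpha)\}$;
\item $c_1>0$ with $2^{-j/8}(2^{c_1j}-1)\le(1-r^2)/10$ for all $j\ge1$;
\item any $\eta$ with $0<\eta<\min\{s,(1-r^2)/10\}$.
\end{itemize}
Let $V$ have dimension $j\ge1$. Probabilities below refer to the distribution on $V^n$ proportional to $K$.

\emph{Step 1: some $\pi_v$ is large.} Put $\lambda=(1+\delta)/(1-\delta)$. Then $\lambda^m\ge e^{2\delta m}\ge2^\ell$ and $|\Psi|\le\lambda^{mN}$. If $v\notin V$, some $u\in V^\perp$ has $\langle u,v\rangle=1$. This $u$ has $r_u=\lambda$ on $V^n$, so $\pi_v\ge2^{1-\ell}\lambda^m\ge2$ there.

Let $\mathcal B$ be the event that $\pi_v>1-\eta$ for some nonzero $v\in V$. Outside $\mathcal B$, an odd number of the factors of $\Psi$ are at most $-\eta$, and the others are at least $1$. So $\Psi\le-\eta^N$ outside $\mathcal B$. As $\E_V[\Psi K]\ge0$, we conclude that
\[
\Pr[\mathcal B]\ge\tfrac12(\eta/\lambda^m)^N=2^{-o(n)} .
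\]

\emph{Step 2: the structure of $\mathcal B$.} Let $X\in\mathcal B$, with witness $v$. Then $\pi_v(X)$ is the average of $r_u^m$ over the affine space $\mathcal A$ of the $2^{j-1}$ functionals on $V$ that equal $1$ at $v$. In particular,
\begin{itemize}
\item[(a)] $|r_u|\ge1-\eta$ for some active $u$.
\end{itemize}
We claim that for $j\ge3$ at least one of the following also holds:
\begin{itemize}
\item[(b)] $|r_u|\ge2^{c_1j/m}$ for some active $u$;
\item[(c)] $|r_u|\ge r$ for $u=u_1,u_2,u_3,u_1+u_2+u_3$, where $u_1,u_2,u_3$ are linearly independent on $V$.
\end{itemize}
Suppose that both fail, and let $S=\{u\in\mathcal A:|r_u|\ge r\}$. Any three distinct elements of $\mathcal A$ are linearly independent. So the sums of pairs from $S$ are distinct, and $\binom{|S|}2\le2^{j-1}-1$. The density of $S$ in $\mathcal A$ is therefore at most $3/4$ if $j=3$, and at most $2^{(3-j)/2}$ if $j\ge4$. In both cases it is at most $\omega=2^{-j/8}<4/5$. Using $m\ge2$, we get
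\[
\pi_v\le\omega2^{c_1j}+(1-\omega)r^2=1+\omega(2^{c_1j}-1)-(1-\omega)(1-r^2)\le1-\frac{1-r^2}{10}.
\]
This contradicts $\pi_v>1-\eta$, and the claim follows.

\emph{Step 3: removing rows.} If $|r_u|\ge y$, then $|t_u|\ge s+(1-\delta)(y-1)$. So the relevant $|t_u|$ are at least $s-\eta$ in case (a), at least $s+c_1j/(3m)$ in case (b), and at least $s-(1-r)$ in case (c).

We use (a) when $j\le2$, and (b) or (c) when $j\ge3$. There are $2^{O(\ell)}$ choices of a case and its functionals, so one fixed choice has probability $2^{-o(n)}$. Let $V'$ be the common kernel of its functionals in $V$. Apply Propositions~\ref{prop:letter} and~\ref{prop:entropy} to the corresponding marginal of $K$. This gives
\[
\frac1n\log\frac{\E_{V'}K}{\E_VK}\ge(\dim V-\dim V')\big(R_1(\delta)+\Delta-o(1)\big),
\]
where $\Delta=-\alpha\eta$ in case (a), $\Delta=\alpha c_1j/(3m)$ in case (b), and $\Delta=\kappa/2$ in case (c). The error term is uniform in $V$ and $\Gamma$. Since $j\le m$, in cases (b) and (c) we have $\Delta\ge c_2j/m$, where $c_2=\min\{\alpha c_1/3,\kappa/2\}$ does not depend on $\eta$.

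Start from $V=\cube\ell$ and iterate down to $\{0\}$. For $3\le i\le\ell$, the drop from dimension $i$ to dimension $i-1$ occurs in a step with $j\ge i$. Hence
\[
\frac{\log\rho(K)}{\ell n}\ge R_1(\delta)+\frac{c_2}{\ell m}\sum_{i=3}^\ell i-\alpha\eta-o(1).
\]
For $\ell\ge3$ the sum is at least $\ell^2/3$. As $\eta$ is arbitrarily small, the theorem follows with $c=c_2/3$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:convert}]
Write $k(x+y)=\Tr(P_xP_y)$, and scale so that $\E k=1$. Then $\Tr P_0^2=\rho(k)$, and $\bar P=\E_xP_x$ has $\Tr\bar P^2=1$. The range of $\bar P$ is invariant under $O$ and contains the range of every $P_x$. Restricting to it, we may assume that $\bar P$ is invertible. Matrix norms below are Frobenius norms.

\emph{Step 1: auxiliary matrices.} Put $a_\xi=\widehat\psi(\xi)^{1/2}\chi_\xi$, so that $\psi(x+y)=\sum_\xi a_\xi(x)a_\xi(y)$. Define
\[
B_\xi=\E_y[a_\xi(y)P_y],\qquad G_x=\sum_\xi a_\xi(x)B_\xi=\E_y[\psi(x+y)P_y],\qquad T=\Big(\sum_\xi B_\xi^2+\theta\bar P^2\Big)^{1/2}.
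\]
Conjugation by $O_x$ fixes $\bar P$ and multiplies each $B_\xi$ by a sign. So the positive definite matrix $T$ commutes with $O$. We have $\Tr(G_0P_0)=\sum_\xi\Tr B_\xi^2=\theta$. Therefore
\[
\Tr T^2=2\theta,\qquad \Tr(TP_0)=\Tr(T\bar P)\le\sqrt{2\theta}.
\]
Let $\mu=\sqrt{\theta/8}$, and let $F_x$ be the positive part of the symmetric matrix $G_x-\mu T$. Then $\Tr(F_0P_0)\ge\theta-\mu\sqrt{2\theta}=\theta/2$. By Cauchy--Schwarz,
\begin{equation}\label{eq:F}
\Tr F_0^2\ge\frac{\theta^2}{4\rho(k)} .
\end{equation}

For symmetric $A$, let $\mathcal L_A(M)=AM+MA$. This is a self-adjoint operator on symmetric matrices. The inverse $\mathcal L_T^{-1}(M)=\int_0^\infty e^{-tT}Me^{-tT}dt$ maps PSD matrices to PSD matrices. Since $(G_x-\mu T)F_x=F_x^2$,
\[
Q_x:=\mathcal L_T^{-1}\mathcal L_{G_x}F_x=\mu F_x+2\mathcal L_T^{-1}(F_x^2).
\]
Both $F_x$ and $Q_x$ are PSD, and they arise from $F_0$ and $Q_0$ by conjugation with $O_x$. So $f(x+y)=\Tr(F_xF_y)$ and $q(x+y)=\Tr(Q_xQ_y)$ define trace kernels. The last display shows that $q\ge\mu^2f\ge0$ pointwise.

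\emph{Step 2: $2\psi f\succeq q$.} For symmetric $M$,
\[
\sum_\xi\|\mathcal L_{B_\xi}M\|^2\le4\sum_\xi\Tr(B_\xi^2M^2)\le4\Tr(T^2M^2)\le2\|\mathcal L_TM\|^2 .
\]
The last inequality uses $\Tr(TMTM)\ge0$. Thus the map $M\mapsto(\mathcal L_{B_\xi}\mathcal L_T^{-1}M)_\xi$ has norm at most $\sqrt2$, and so does its adjoint $(M_\xi)_\xi\mapsto\mathcal L_T^{-1}\sum_\xi\mathcal L_{B_\xi}M_\xi$.

Given real numbers $c_x$, take $M_\xi=\sum_xc_xa_\xi(x)F_x$. The adjoint sends this tuple to $\sum_xc_xQ_x$. Hence
\[
\sum_{x,y}c_xc_y\,q(x+y)=\Big\|\sum_xc_xQ_x\Big\|^2\le2\sum_\xi\|M_\xi\|^2=2\sum_{x,y}c_xc_y\,(\psi f)(x+y).
\]
Taking $c$ to be a character proves the claim.

\emph{Step 3: the dual solution.} Let $g=4\psi f-q$. By Step 2, $g\succeq q\succeq0$. For $|x|\ge d'$ we have $g(x)\le(4\psi(x)-\mu^2)f(x)\le0$. Also $g(0)\le4\Tr F_0^2$.

With $\bar Q=\E_xQ_x$, we have $\Tr(T\bar Q)=\Tr(TQ_0)=\Tr(G_0F_0)\ge\Tr F_0^2$. By Cauchy--Schwarz,
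\[
\E g\ge\E q=\Tr\bar Q^2\ge\frac{(\Tr F_0^2)^2}{2\theta}.
\]
So $g$ is a dual solution to Delsarte's LP at distance $d'$. By \eqref{eq:F}, $g(0)/\E g\le8\theta/\Tr F_0^2\le32\rho(k)/\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trace}]
The marginals $k_i$ of Proposition~\ref{prop:peel} are trace kernels. Take $\psi(x)=2^{-\tau|x|}$, which is positive definite. Then $\theta=\E_{k_i}\psi\ge2^{5-\tau^2n-\tau d}$, so $\psi(x)\le\theta/32$ for $|x|\ge d+\tau n$. By Proposition~\ref{prop:convert},
\[
D(n,d+\tau n)\le2^{\tau^2n+\tau d}\rho(k_i)\le2^{\tau n}\rho(k_i).
\]
Multiply over $i$, and use \eqref{eq:value} and $\log L\le\tau n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cancel}]
1. We may assume that $\varepsilon<R_D(\delta)$. Put $R=R_D(\delta)-\varepsilon/2$. Choose $\delta'\in(\delta,1/2)$ with $R<R_D(\delta')$, and take $c_0$ from Fact~\ref{fact:salmon}. Let
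\[
\gamma=2^{-\ell}\min\{c_0,\varepsilon/4\},\qquad h=\lfloor\gamma n\rfloor,\qquad \zeta=e^{-h(\delta'-\delta)^2/2},\qquad W=2^{2^\ell h/2}.
\]
Fix a positive $c<\min\{c_0/2,\ \varepsilon/8,\ \gamma(\delta'-\delta)^2/2\}$.

Since $g$ has no fixed sign, the union bound in Proposition~\ref{prop:peel} is not available. We replace it by a partition of unity with small Fourier $\ell_1$ norm. Sample $h$ coordinates of $x\in\cube n$ independently and uniformly. Let $w(x)$ be the probability that at most $h(\delta+\delta')/2$ of them equal $1$. The function $w$ is radial. By Hoeffding's inequality, $w\ge1-\zeta$ for $|x|\le\delta n$, and $w\le\zeta$ for $|x|\ge\delta'n$. The function $1-w$ is an average of $\{0,1\}$-valued functions of at most $h$ coordinates, so its Fourier $\ell_1$ norm is at most $2^{h/2}$.

Let $V\ne\{0\}$, and list the active vectors as $u_1,\dots,u_p$, where $p<2^\ell$. Put
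\[
w_i=w(u_i^\top X),\qquad \sigma_i=\prod_{j<i}(1-w_j).
\]
Then $0\le\sigma_i\le1$, $\|\widehat{\sigma_i}\|_1\le W$, and $1=\sigma_{p+1}+\sum_{i\le p}\sigma_iw_i$. At each $X\in V^n$, either some $|u_i^\top X|<d$, in which case $\sigma_{p+1}\le\zeta$, or $g(X)\le0$. So $g\sigma_{p+1}\le\zeta|g|$ on $V^n$. Writing $w^*=w\1_{|x|<\delta'n}$, we obtain
\begin{equation}\label{eq:partition}
\E_Vg\le2^\ell\zeta\,\E_V|g|+\sum_{i\le p}\E_V\big[g\,\sigma_i\,w^*(u_i^\top X)\big].
\end{equation}

Let $\chi$ be a character. The function $g\chi$ is positive definite. So is its marginal with respect to $V$ and $u_i$, and so is the radial average $k$ of this marginal. With $V_i=V\cap u_i^\perp$, we have $k(0)\le\E_{V_i}|g|$ and $\E|k|\le\E_V|g|$. Since $w^*$ is radial, \eqref{eq:salmon} gives
\[
\big|\E_V[g\chi\,w^*(u_i^\top X)]\big|=\big|\E[kw^*]\big|\le2^{-Rn}\E_{V_i}|g|+2^{-c_0n}\E_V|g| .
\]
Expand each $\sigma_i$ in \eqref{eq:partition} into characters, and use $\mathrm{canc}(g)\le2^{cn}$. The result is
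\[
\E_Vg\le2^{\ell+cn}\big(\zeta+W2^{-c_0n}\big)\E_Vg+2^{\ell+cn}W2^{-Rn}\max_i\E_{V_i}g .
\]
For large $n$, the first term on the right is at most $\frac12\E_Vg$, and $2^{\ell+1+cn}W\le2^{\varepsilon n/2}$. Hence some hyperplane $V_i$ of $V$ satisfies
\[
\E_{V_i}g\ge2^{(R_D(\delta)-\varepsilon)n}\,\E_Vg .
\]
Applying this $\ell$ times, starting from $V=\cube\ell$, proves the claim.

2. Let $g_1$ be a radial optimal solution to Delsarte's LP, with $\E g_1=1$ and $g_1(0)=D=D(n,d)\le2^n$. The positive part of $g_1$ is supported on $|x|<d$ and accounts for at least half of $\E|g_1|$. So \eqref{eq:salmon} gives $\E|g_1|\le4\cdot2^{-Rn}D$ for every fixed $0\le R<R_D(\delta)$ and large $n$. That is, $\E|g_1|=2^{o(n)}$.

Let $x_1,\dots,x_\ell$ be the rows of $X$. By \cite[Section 3.1]{CJJLL}, the lift
\[
g(X)=1+\sum_{i=1}^\ell D^{i-1}\big(g_1(x_i)-1\big)\1_{x_1=\dots=x_{i-1}=0}
\]
is a dual solution with $g(0)/\E g=D^\ell$. It remains to bound its cancellation.

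Given $V$, let $V^{(i)}=\{v\in V:v_1=\dots=v_{i-1}=0\}$ and $y_i=D^{i-1}(|V^{(i)}|/|V|)^n$, so that $y_1=1$. There are two cases for the $i$-th summand on $V^n$.
\begin{itemize}
\item If $V^{(i+1)}=V^{(i)}$, the summand is nonnegative and its average is $y_{i+1}-y_i$.
\item Otherwise its average is $0$, the average of its absolute value is $y_i\,\E|g_1-1|$, and $y_{i+1}=y_iD2^{-n}\le y_i$.
\end{itemize}
It follows that $\E_Vg\ge\max_iy_i$, and therefore $\E_V|g|\le\big(1+\ell\,\E|g_1-1|\big)\E_Vg=2^{o(n)}\E_Vg$.
\end{proof}

\end{document}
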